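# Identical Objectives Are Not Enough: The Price of Heterogeneous Gradient Noise in Private Federated Learning Without a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning in which each of $N$ silos holds $n$ records and must keep its own messages $(\varepsilon,\delta)$-differentially private. For convex losses in dimension $d$ and inverse-polynomial $\delta$, Gao, Lowy, Zhou and Wright (2024) proved that heterogeneous silos admit the same excess risk as i.i.d. silos, up to logarithms. We show that this fails as $\delta\to0$, even when all silos have *exactly the same population objective*. For constant $\varepsilon$ and $\delta=0$, the minimax excess risk of such silos is
$$\widetilde\Theta\left(\min\left\{1,\ \frac1{\sqrt{Nn}}+\frac{d}{Nn}+\frac{\sqrt d}{n^{3/4}\sqrt N}\right\}\right).$$
The lower bound holds for any number of rounds and any form of interaction. For sufficiently many i.i.d. silos, $n^{3/4}$ improves to $n$. The gap is caused by differences in the second moments of the silos' gradients, and we determine how the risk depends on those differences.

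## 1 Introduction

In federated learning (FL), silos such as hospitals train a common model without pooling their records. If patients trust only their own hospital, then everything the hospital sends must be differentially private (DP). This requirement is called *inter-silo record-level DP* (ISRL-DP) (Lowy and Razaviyayn, 2023).

Silos usually draw their records from different distributions. The FL literature measures this heterogeneity by comparing the silos' objectives, most often through their gradients (Woodworth et al., 2020). By any such measure, silos with the same objective are homogeneous. We show that under pure DP they can be polynomially harder than i.i.d. silos.

**Problem Setup.** Silo $i\in[N]$ holds $n$ independent records from a distribution $\mathcal D_i$. Each loss $f(\cdot,x)$ is convex and $L$-Lipschitz, and the domain $\mathcal W\subset\mathbb R^d$ has diameter at most $D$. Put
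$$F_i(w)=\mathbb E_{x\sim\mathcal D_i}f(w,x),\qquad F=\frac1N\sum_{i=1}^NF_i .$$
The *excess risk* of an output $\hat w\in\mathcal W$ is $\mathbb EF(\hat w)-F^*$, where $F^*=\min_{\mathcal W}F$.

**Contributions.** For arbitrary $\mathcal D_1,\dots,\mathcal D_N$, Gao et al. (2024) obtain excess risk
$$\widetilde O\left(\frac{LD}{\sqrt N}\left(\frac1{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}{\varepsilon n}\right)\right).\tag{1}$$
For inverse-polynomial $\delta$, this matches the i.i.d. lower bound of Lowy and Razaviyayn (2023) up to logarithms. That lower bound does not grow as $\delta$ shrinks. It therefore leaves room to remove $\delta$ from (1), at least when there are many silos and their objectives agree.

> **Question 1.** As $\delta\to0$, are silos with identical objectives as easy as silos with identical distributions?

**Contribution 1.** They are not. We construct linear losses with $F_1=\dots=F_N$ on which every pure ISRL-DP protocol has excess risk
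$$\Omega\left(\frac{LD\sqrt d}{\sqrt\varepsilon\,n^{3/4}\sqrt N}\right)$$
whenever $1\le\varepsilon\sqrt n\le d\le\varepsilon\sqrt n\,N$ and $d\gtrsim\ln(2Nn)$ (Theorem 2.1). For $d=\Theta(n)$, $\varepsilon=\Theta(1)$ and $N\ge n$, this exceeds the earlier lower bounds by a factor of $n^{1/4}$. No such bound holds for i.i.d. silos once $N$ is a large enough polynomial (Theorem 3.2).

> **Question 2.** Which differences between silos determine the cost of pure privacy?

**Contribution 2.** The first two moments of the gradients do. Let $\zeta L$ bound the differences between the silos' mean gradients, and let $\nu L^2$ bound the differences between their second-moment matrices, with $\zeta\le\nu$. Define
$$h=\operatorname{median}\{\zeta,\ n^{-1/2},\ \nu\}.\tag{2}$$
For constant $\varepsilon$, and in the range stated in Corollary 3.3, the minimax excess risk under pure ISRL-DP is
$$\widetilde\Theta\left(LD\min\left\{1,\ \frac1{\sqrt{Nn}}+\frac d{Nn}+\sqrt{\frac{dh}{Nn}}\right\}\right).\tag{3}$$
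The first two terms are the rate with a trusted server. The upper bounds cover nonsmooth losses. Table 1 summarizes the results.

**Table 1.** Minimax excess risk for $d=\Theta(n)$, $\varepsilon=\Theta(1)$ and $L=D=1$, omitting logarithms. In the last column, the first two rows need $N$ to be a large polynomial in $n$. The other two need only $N\ge\sqrt n$.

| Silos | $\delta=1/\mathrm{poly}$ (Gao et al.) | $\delta=0$ |
|---|---|---|
| Identical distributions | $N^{-1/2}n^{-1/2}$ | $N^{-1/2}n^{-1/2}$ |
| Identical objectives, $n^{-1}\le\nu\le n^{-1/2}$ | $N^{-1/2}n^{-1/2}$ | $N^{-1/2}\nu^{1/2}$ |
| Identical objectives | $N^{-1/2}n^{-1/2}$ | $N^{-1/2}n^{-1/4}$ |
| Mean gradients within $\zeta\ge n^{-1/2}$ | $N^{-1/2}n^{-1/2}$ | $N^{-1/2}\zeta^{1/2}$ |

**Our Construction and Techniques.** In the hard instance, about $\sqrt n$ *rare* records of silo $i$ all equal $\theta+u_i$. Here $\theta$ determines the optimum and $u_i$ is specific to the silo. The remaining *common* records are noise, shifted slightly so that $u_i$ cancels from the silo's mean. All silos then have the same objective.

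The common records carry no information about $\theta$. Their shift is also no larger than their sampling error, so they leave $u_i$ largely undetermined. Learning $\theta$ therefore requires the rare records. By group privacy, a silo can reveal only $O(\varepsilon\sqrt n)$ nats about those. I.i.d. silos escape this obstacle because a direction that recurs in one silo recurs in all of them, and the server can learn it once.

Repeating records to exploit group privacy is an idea of Steinke and Ullman (2016), and our correlation argument is a form of fingerprinting (Bun et al., 2014; Kamath et al., 2019). The new ingredient is the cancellation hidden in the sampling noise.

### 1.1 Preliminaries

**Protocols and privacy.** A protocol consists of finitely many messages. Each message of a silo is a function of its records, its private coins and the earlier messages. Every silo is available in every round. Because the server is untrusted, the *transcript* $\Pi$ includes the server's coins and messages, among them the output $\hat w$.

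**Definition 1.1 (ISRL-DP).** A protocol is $(\varepsilon,\delta)$-ISRL-DP if
$$\Pr[\Pi(\mathbf X)\in E]\le e^\varepsilon\Pr[\Pi(\mathbf X')\in E]+\delta$$
for all events $E$ and all inputs $\mathbf X,\mathbf X'$ that differ in one record of one silo. It is *pure* if $\delta=0$.

**Notation and Assumptions.** The set $\mathcal W$ is closed and convex, and $\varepsilon\in(0,1]$. Each $f(\cdot,x)$ is convex and $L$-Lipschitz on $\mathbb R^d$, and $\nabla f$ is a fixed measurable choice of subgradient. Norms are Euclidean for vectors and operator norms for matrices. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\ln(2Nnd/\varepsilon)$.

**Definition 1.2 (Similar silos).** Let $0\le\zeta\le\nu\le2$. Set
$$\mu_i(w)=\mathbb E_{\mathcal D_i}\nabla f(w,x),\qquad H_i(w)=\mathbb E_{\mathcal D_i}\nabla f(w,x)\nabla f(w,x)^\top,$$
and let $\mu,H$ be their averages over $i$. The silos are *$(\zeta,\nu)$-similar* if, for all $i$ and $w$,
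$$\|\mu_i(w)-\mu(w)\|\le\zeta L,\qquad\|H_i(w)-H(w)\|\le\nu L^2.$$

The first condition makes $F_i-F$ a $\zeta L$-Lipschitz function. I.i.d. silos are $(0,0)$-similar, the objectives of $(0,2)$-similar silos agree up to additive constants, and all silos are $(2,2)$-similar.

## 2 A Lower Bound for Silos with Identical Objectives

**Theorem 2.1 (Lower bound).** Let $h$ be as in (2). Assume $\varepsilon nh\ge1$, $d\ge C\ln(2Nn)$ and $0\le\delta\le(\varepsilon/d)^2$. Put
$$\Lambda=\min\{\ln(1/\delta),\ d,\ \varepsilon nh\}.$$
Let $\mathcal W$ be a ball of diameter $D$, and let $f(w,x)=-\langle w,x\rangle$ with $\|x\|\le L$. For every $(\varepsilon,\delta)$-ISRL-DP protocol there are $(\zeta,\nu)$-similar silos on which
$$\mathbb EF(\hat w)-F^*\ge cLD\min\left\{\frac{\Lambda}{\varepsilon n},\ \frac{\sqrt{d\Lambda}}{\varepsilon n\sqrt N}\right\}.$$
If $\zeta<n^{-1/2}$, these silos satisfy $F_1=\dots=F_N$.

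**Corollary 2.2 (Pure privacy).** For $\delta=0$, under the same assumptions, the minimax excess risk is at least
$$cLD\min\left\{1,\ \frac1{\sqrt{Nn}}+\frac d{\varepsilon Nn}+\sqrt{\frac{d}{\varepsilon Nn}\min\Big\{h,\frac d{\varepsilon n}\Big\}}\right\}.$$

**Remark 2.3 (How far (1) can be improved).** Take $\zeta=0$ and $\nu=2$. If $\ln(1/\delta)\le\min\{d,\varepsilon\sqrt n\}$ and $N\ge d/\ln(1/\delta)$, Theorem 2.1 equals the privacy term of (1), including the factor $\sqrt{\ln(1/\delta)}$. In this range, promising that the objectives are identical improves (1) by at most its hidden logarithms.

**Remark 2.4 (No restriction on protocols).** The theorem allows arbitrary messages, local computation and reuse of data. It does not require privacy to be proved by composition.

**Sketch of the Proof of Theorem 2.1.** Condition on all common records. The rare vector of silo $i$ is then $\theta$, plus a known shift, plus a Gaussian vector of constant variance per coordinate. An exact identity shows that the output can correlate with $\theta$ only by correlating with the sum of these Gaussian vectors. They remain independent given the transcript, so their contributions add in squares. Group privacy bounds each squared contribution by $O(\Lambda)$. Appendix B gives the details.

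## 3 Matching Algorithms under Pure ISRL-DP

Let $\ell=\lceil C_0\ln(2Nnd/\varepsilon)\rceil$ for a large constant $C_0$, and assume $n\ge\ell$. Each silo forms $\ell$ disjoint batches of $b=\lfloor n/\ell\rfloor$ records. In a *call*, the server picks a silo uniformly at random, and that silo answers from its next unused batch. A silo with no batch left answers $0$. We describe the algorithms for $L=D=1$. The general case follows by rescaling.

### 3.1 Similar Objectives: Dividing the Directions among Silos

Silos with nearly the same objective compute nearly the same proximal step. Each of them can therefore spend its privacy budget on a different subspace.

**Algorithm 1 (Localized subspace splitting).** The parameters $B,T,\eta_1$ are set in Appendix C. Start at any point of $\mathcal W$. For $s=1,\dots,\tau=\lceil\log_2n\rceil+1$, put $\eta=\eta_s=2^{1-s}\eta_1$ and repeat the following $T$ times from the current point $w$.

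1. The server splits $\mathbb R^d$ into $B$ uniformly random orthogonal subspaces of dimension $\lfloor d/B\rfloor$ or $\lceil d/B\rceil$, with projectors $P_1,\dots,P_B$.
2. For each $l\in[B]$ it makes a call. The silo computes $G=(w-\hat v)/\eta$, where $\hat v$ minimizes its average batch loss plus $\|v-w\|^2/(2\eta)$ over $v\in\mathcal W$. It sends a private version $Z_l$ of $P_lG$ (Lemma C.1).
3. The server replaces $w$ by the projection of $w-\frac\eta2\sum_lZ_l$ onto $\mathcal W$.

Each phase passes the average of its $T$ new iterates to the next phase. The last average is the output.

**Theorem 3.1.** Algorithm 1 is $(\varepsilon,0)$-ISRL-DP. Let $\bar h=\max\{\zeta,n^{-1/2}\}$. For every $N$, its excess risk on $(\zeta,2)$-similar silos is
$$\widetilde O\left(\frac{LD}{\varepsilon^{3/2}}\left(\frac{\bar h}{\sqrt N}+\frac d{Nn}+\sqrt{\frac{d\bar h}{Nn}}\right)\right).$$

### 3.2 Similar Second Moments: Imitating the Gaussian Mechanism

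If the second moments also nearly agree, the server can estimate them from some silos. With that estimate, the other silos can imitate a Gaussian mechanism under pure privacy.

**Algorithm 2.** Run $T=\lceil d^{1/4}\sqrt{Nn}\rceil$ steps of accelerated SGD. At a query point $w$, a record $x$ contributes $g=\nabla f(w+U,x)$, where $U$ is drawn afresh from the ball of radius $(Nn)^{-1/2}$. Each step makes two groups of $Q=\lfloor N/(2T)\rfloor$ calls.

1. In the first group, each silo sends its batch average of $(g,gg^\top)$, with Laplace noise of scale $4d/(\varepsilon b)$ on every entry. The server averages the answers. It projects the result, in Euclidean norm, to a pair with $\|\hat\mu\|\le1$, $\hat H\succeq0$ and $\operatorname{tr}\hat H\le1$.
2. Put $\omega=\nu+1/b$, $A=\hat H+4\omega I$ and $s=\varepsilon/(12\ell)$. In the second group, each silo forms $a_j=s(bA)^{-1/2}(g_j-\hat\mu)$ and sends a sample $z$ from the density
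$$q(z)\propto\exp\Big(-\tfrac12\|z\|^2+\sum_{j=1}^b\psi(\langle a_j,z\rangle)\Big),\tag{4}$$
where $\psi$ clips to $[-\varepsilon/4,\varepsilon/4]$.
3. The server's gradient estimate is the average of $\hat\mu+(bA)^{1/2}z/(sb)$ over the second group.

**Theorem 3.2.** Algorithm 2 is $(\varepsilon,0)$-ISRL-DP. Suppose $1/n\le\nu\le n^{-1/2}$ and
$$N\ge C\ell^2n\sqrt d\,(n^2+d^4/\varepsilon^2)^2.\tag{5}$$
Then its excess risk on $(\zeta,\nu)$-similar silos is
$$\widetilde O\left(\frac{LD}{\varepsilon}\sqrt{\frac{1+d\nu}{Nn}}\right).$$

For i.i.d. silos we may take $\nu=1/n$. With constant $\varepsilon$, this gives (1) with $\delta$ removed. Together with Theorem 2.1, it answers Question 1.

**Corollary 3.3 (Minimax risk).** Fix a constant $\varepsilon$ and let $\delta=0$. Assume $n,d\ge\ell$, $\varepsilon nh\ge1$ and $\zeta=O(\max\{d/n,n^{-1/2}\})$. If $\nu<n^{-1/2}$, also assume (5). Then the minimax excess risk over convex Lipschitz losses and $(\zeta,\nu)$-similar silos is (3).

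*Proof.* The hypothesis on $\zeta$ gives $h=O(\max\{d/n,n^{-1/2}\})$. Hence $h=O(\sqrt{dh/n}+n^{-1/2})$. The upper bound is Theorem 3.1 if $\nu\ge n^{-1/2}$, in which case $h=\bar h$. Otherwise $h=\nu$ and it is Theorem 3.2.

The lower bound is Corollary 2.2 if $h\le d/n$. If $h>d/n$, then $\sqrt{dh/n}\le h=O(d/n+n^{-1/2})$, and Corollary 2.2 again suffices. ∎

The condition on $\zeta$ always holds for identical objectives, and it holds for all silos when $d=\Omega(n)$. We do not treat upper bounds for larger $\zeta$, where our lower bound no longer depends on $\zeta$.

## 4 Concluding Remarks and Open Questions

The equivalence between heterogeneous and i.i.d. silos proved by Gao et al. (2024) relies on $\delta$ not being too small. Under pure privacy, no measure of heterogeneity that depends only on $F_1,\dots,F_N$ determines the excess risk. Differences in gradient noise alone can cost a factor of $n^{1/4}$.

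Our algorithms leave several questions open.

1. They match the lower bound only for constant $\varepsilon$. Is the dependence on $\varepsilon$ in Corollary 2.2 optimal?
2. Algorithm 1 takes exponential time, and we give no efficient sampler for (4). Are the same rates attainable in polynomial time?
3. How far can (5) be weakened?
4. What is the rate when the second moments agree more closely than the means?

## Appendix A Further Discussion of Related Work

**Lower bounds.** Pure DP costs $d/(\varepsilon Nn)$ even with a trusted server (Bassily et al., 2014). Lowy and Razaviyayn (2023) prove $\widetilde\Omega(\sqrt d/(\varepsilon n\sqrt N))$ for sequentially interactive and compositional ISRL-DP protocols on i.i.d. data. Cai et al. (2024) and Auddy et al. (2026) derive federated lower bounds from the van Trees inequality. Li et al. (2024) study silos whose parameters differ from a target parameter. We know of no earlier result separating identical objectives from identical distributions.

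Lemma B.3 is an analogue of the information bounds for local privacy with a large parameter (Duchi and Rogers, 2019; Barnes et al., 2020). Estimating a common mean from samples with different noise laws goes back to Neyman and Scott (1948). For bounded records without privacy, such differences do not affect the minimax rate.

**Algorithms.** Algorithm 1 combines minibatch proximal steps (Wang et al., 2017), stability of regularized minimization (Shalev-Shwartz et al., 2009) and localization (Feldman et al., 2020; Gao et al., 2024). Lemma C.1 uses the stable-subset idea from private black-box evaluation (Kohli and Laskowski, 2023; Linder et al., 2025). Afzali et al. (2026) study that problem in high dimension. Shaping Gaussian noise by a covariance, as in Algorithm 2, appears in Brown et al. (2021).

## Appendix B Proofs of Theorem 2.1 and Corollary 2.2

By rescaling, take $L=1$ and let $\mathcal W$ be the unit ball. The assumptions give $1\le\Lambda\le d$. Set
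$$p=\frac{\Lambda}{500\,\varepsilon n},\qquad\gamma^2=14\varepsilon np+4,\qquad\sigma=\min\Big\{1,\frac{\sqrt d}{4\gamma\sqrt N}\Big\}.$$
Then $p\le h/500$ and $\gamma^2\le5\Lambda$. Since $d$ exceeds a large constant, $16\gamma^2\le d$, and so $\sigma^2\ge1/N$.

Put $\chi=1$ if $\zeta<n^{-1/2}$, and $\chi=0$ otherwise. In the first case $h=\min\{\nu,n^{-1/2}\}$, and in the second $h=\zeta$. Let
$$\lambda=\frac{\chi p}{1-p},\qquad a^2=\sigma^2-\frac{1-\chi}N .$$
In both cases $n\lambda^2\le1$.

**The Gaussian experiment.** Independently draw standard Gaussian vectors $u_0,u_i,\xi_{ij}\in\mathbb R^d$ and labels $I_{ij}\sim\mathrm{Bernoulli}(p)$, for $i\in[N]$ and $j\in[n]$. Define
$$\theta=au_0,\qquad v_i=\theta+u_i,\qquad y_{ij}=-\lambda u_i+\xi_{ij},\qquad x_{ij}=\frac{I_{ij}v_i+(1-I_{ij})y_{ij}}{4\sqrt d}.$$
Given $u_0,\dots,u_N$, the records of silo $i$ are i.i.d. with mean
$$\frac{p\,(\theta+(1-\chi)u_i)}{4\sqrt d}.\tag{6}$$
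The average of these means is $p\phi/(4\sqrt d)$, where
$$\phi=\theta+\frac{1-\chi}N\sum_{i=1}^Nu_i\sim\mathcal N(0,\sigma^2I).$$
To run the protocol on these data, replace each record outside the unit ball by $0$. This preserves privacy.

By Gaussian conditioning, $u_i$ given $y_{i1},\dots,y_{in}$ has law $\mathcal N(\hat u_i,\rho^2I)$, where $\rho^{-2}=1+n\lambda^2\le2$. Write $u_i=\hat u_i+\rho z_i$. Let $\mathcal G$ consist of $\theta$, all $y_{ij}$ and all $I_{ij}$. Then $z_1,\dots,z_N$ are independent standard Gaussian vectors, and they are independent of $\mathcal G$.

We need three lemmas.

**1.** Accuracy requires correlation with the $z_i$.

**Lemma B.1.** $\mathbb E\langle\hat w,\phi\rangle=(\sigma^2/\rho)\,\mathbb E\langle\hat w,\sum_iz_i\rangle$.

*Proof.* The data are a function of the $y_{ij}$, the $I_{ij}$ and the vectors $\tilde v_i=v_i-\hat u_i=\theta+\rho z_i$. If $\chi=0$, then $\rho=1$ and $z_i=u_i$. So in both cases
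$$R=\phi-(\sigma^2/\rho)\sum_iz_i$$
is a linear function of $(\theta,z_1,\dots,z_N)$. This tuple is independent of the $y_{ij}$ and $I_{ij}$. For every $i$,
$$\operatorname{Cov}(R,\tilde v_i)=\big(a^2+(1-\chi)/N-\sigma^2\big)I=0 .$$
By joint Gaussianity, $R$ is independent of the data, and hence of $\hat w$. Since $\mathbb ER=0$, the identity follows. ∎

**2.** The contributions of different silos are orthogonal. Let $m_i(\mathcal G,\Pi)=\mathbb E[z_i\mid\mathcal G,\Pi]$.

**Lemma B.2.** $\mathbb E\|\sum_im_i\|^2=\sum_i\mathbb E\|m_i\|^2$.

*Proof.* Given $\mathcal G$, the data of silo $i$ are a function of $z_i$. The pairs ($z_i$, coins of silo $i$) are independent across silos. Given the past, a silo's message is a function of its own pair, and a server message is independent of all pairs. Conditioning on either kind of message preserves the product form.

By induction, the $z_i$ are independent given $(\mathcal G,\Pi)$. Therefore $\mathbb E\langle m_i,m_k\rangle=\mathbb E\langle z_i,z_k\rangle=0$ for $i\ne k$. ∎

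**3.** Privacy bounds each contribution.

**Lemma B.3.** $\mathbb E\|m_i\|^2\le\gamma^2$.

*Proof.* Let $K=\sum_jI_{ij}$. Let $\Pi'$ be the transcript when the $K$ rare records of silo $i$ are replaced by $0$. Given $\mathcal G$, this transcript is independent of $z_i$. For fixed data, group privacy gives
$$\Pr[\Pi\in E]\le e^{K\varepsilon}\Pr[\Pi'\in E]+\delta_K,\qquad\delta_K=Ke^{K\varepsilon}\delta .$$

Fix an everywhere finite version of $m_i$, and put
$$Y=\langle z_i,m_i(\mathcal G,\Pi)\rangle-\tfrac12\|m_i(\mathcal G,\Pi)\|^2 .$$
Then $\mathbb EY=\frac12\mathbb E\|m_i\|^2$ and $Y\le\|z_i\|^2/2$. Define $Y'$ in the same way from $\Pi'$. By independence, $\mathbb E[e^{Y'}\mid\mathcal G]=1$. Apply group privacy for each fixed $(\mathcal G,z_1,\dots,z_N)$, average over the $z$'s, and use Markov's inequality. This yields
$$\Pr[Y>t\mid\mathcal G]\le\min\{1,e^{K\varepsilon-t}\}+\delta_K .$$

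Integrate over $t\in[0,2d]$. The range $t>2d$ contributes at most
$$\mathbb E(\|z_i\|^2/2-2d)_+\le\mathbb Ee^{\|z_i\|^2/4-d}=2^{d/2}e^{-d}\le1 .$$
Thus $\mathbb EY\le\varepsilon np+2+2d\,\mathbb E\delta_K$. Since $K$ is binomial and $2\varepsilon np\le\frac12\ln(1/\delta)$,
$$\mathbb E\delta_K=\delta\,np\,e^\varepsilon\big(1+p(e^\varepsilon-1)\big)^{n-1}\le e\,np\,\delta\,e^{2\varepsilon np}\le e\,np\sqrt\delta\le e\,\varepsilon np/d .$$
Hence $\mathbb EY\le7\varepsilon np+2=\gamma^2/2$. ∎

*Proof of Theorem 2.1.*

**Excess risk in the Gaussian experiment.** The output $\hat w$ is a function of $\Pi$, and $\|\hat w\|\le1$. The three lemmas give
$$\mathbb E\langle\hat w,\phi\rangle=\frac{\sigma^2}\rho\,\mathbb E\Big\langle\hat w,\sum_im_i\Big\rangle\le\sqrt2\,\sigma^2\gamma\sqrt N\le\frac{\sqrt2}4\,\sigma\sqrt d .$$
On the other hand, $\mathbb E\|\phi\|\ge\sigma\sqrt{d/2}$. So
$$\Delta=\frac p{4\sqrt d}\big(\|\phi\|-\langle\hat w,\phi\rangle\big)$$
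satisfies $\mathbb E\Delta\ge p\sigma/12$. Also $\mathbb E\Delta^2\le(p\sigma/2)^2$.

**Bounded records.** Now replace each of $u_0,u_i,\xi_{ij}$ by $0$ whenever its norm exceeds $2\sqrt d$. Every record then lies in the unit ball. The truncated $\xi_{ij}$ are still symmetric, so (6) holds exactly. The truncated vectors $u_0,\dots,u_N$ therefore define valid distributions $\mathcal D_1,\dots,\mathcal D_N$.

Truncation changes some vector with probability at most $3Nn\,e^{-d/2}\le1/144$. When it changes nothing, $F(\hat w)-F^*=\Delta$. Otherwise $F(\hat w)-F^*\ge0$. By Cauchy–Schwarz, the excess risk averaged over the random instance is at least
$$\frac{p\sigma}{12}-\frac{p\sigma}2\cdot\frac1{12}=\frac{p\sigma}{24}\ge c\,\frac\Lambda{\varepsilon n}\min\Big\{1,\sqrt{\frac d{\Lambda N}}\Big\}.$$
Some fixed instance attains at least this value.

**Similarity.** If $\chi=1$, the mean (6) does not depend on $i$, so $F_1=\dots=F_N$. If $\chi=0$, it lies within $p\le\zeta$ of the average mean. The part of $H_i$ that depends on $i$ is
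$$\frac{p\,v_iv_i^\top+(1-p)\lambda^2u_iu_i^\top}{16d}.$$
This matrix is positive semidefinite with norm at most $2p$. Hence $\|H_i-H\|\le2p\le\nu$. ∎

*Proof of Corollary 2.2.* The term $(Nn)^{-1/2}$ is the classical non-private bound for i.i.d. linear losses (Nemirovski and Yudin, 1983).

A protocol for $N$ silos is also a private algorithm for one silo with $Nn$ records. Apply Theorem 2.1 to that silo with $\zeta=\nu=2$. This gives an i.i.d. instance with excess risk $\Omega(\min\{1,d/(\varepsilon Nn)\})$.

Finally, put $r=d/(\varepsilon n)$ and $t=\min\{h,r\}$. For $N$ silos, Theorem 2.1 gives $\Omega(\min\{t,\sqrt{rt/N}\})$. If the minimum is $t$, then $\sqrt{rt/N}\le r/N$, and the previous bound suffices. ∎

## Appendix C Proof of Theorem 3.1

Take $L=D=1$. Both algorithms make at most $8\tau N$ calls. By a Chernoff bound, some silo exhausts its batches with probability at most $N2^{-\ell}$.

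We analyze idealized runs, in which batches never run out and messages have the ideal laws described below. A real run can be coupled to its idealized run except with probability $\mathrm{poly}(N,n,d)\,2^{-\ell}\le1/(Nn)$. Since $F(\hat w)-F^*\le1$, this changes the excess risk by at most $1/(Nn)$.

**1.** We first construct the message.

**Lemma C.1 (Private projection).** For $S\subseteq[b]$, let $G(S)$ be a vector in the unit ball that depends only on the records indexed by $S$. Assume $\|G(S)-G(S\setminus\{j\})\|\le1/b$. Let $P$ project onto a public, uniformly random subspace of dimension $m$, independent of the records.

There is a mechanism that is $(\varepsilon,0)$-DP for every $P$ and whose output can be coupled to $PG([b])+\xi$ except with probability $2e^{-\ell}$. Given $P$ and the records, $\xi$ lies in the range of $P$, has mean zero, and satisfies
$$\mathbb E\|\xi\|^2\le\frac{Cm^3\ell^2}{\varepsilon^3b^2d}.$$

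*Proof.* Set $k=\lceil8m\ell/\varepsilon\rceil+1$ and $\kappa=C\sqrt{k\ell/d}/b$. Call $S$ *large* if $|S|\ge b-k$. Call a large set $S$ *regular* if
$$\|PG(S')-PG(S'\setminus\{j\})\|\le\kappa$$
whenever $j\in S'\subseteq S$ and $S'\setminus\{j\}$ is large. Large subsets of regular sets are regular. Define
$$\mathrm{sc}(y)=\min\Big\{k,\ \min_{S\text{ regular}}\Big(b-|S|+\frac{\|y-PG(S)\|}\kappa\Big)\Big\}.$$
Sample $y$ from the ball of radius $1+k\kappa$ in the range of $P$, with density proportional to $e^{-\varepsilon\,\mathrm{sc}(y)/4}$.

**Privacy.** Suppose record $j$ changes. If $\mathrm{sc}(y)=k$, the score cannot increase. Otherwise a minimizing set has $|S|>b-k$. Then $S\setminus\{j\}$ is regular for both inputs, and its value exceeds that of $S$ by at most $2$. By symmetry the score has sensitivity $2$, so the normalized density changes by a factor of at most $e^\varepsilon$.

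**Accuracy.** For a fixed unit vector $x$, concentration on the sphere gives
$$\Pr\big[\|Px\|>C'\sqrt{(m+t)/d}\,\big]\le e^{-t}.$$
Regularity of $[b]$ involves at most $(b+1)^{k+1}\le e^{k\ell}$ difference vectors. Taking $t=2k\ell$ shows that $[b]$ is regular except with probability $e^{-\ell}$.

In that case $\|PG(S)-PG([b])\|\le\kappa(b-|S|)$ for every large $S$. Therefore
$$\mathrm{sc}(y)=\min\{k,\ \|y-PG([b])\|/\kappa\}.$$
Compare the whole sampling domain with the ball of radius $\kappa$ around $PG([b])$. The probability that $\|y-PG([b])\|>k\kappa$ is at most
$$e^{-\varepsilon(k-1)/4}(1/\kappa+k)^m\le e^{-2m\ell}e^{m\ell}\le e^{-\ell}.$$

The ball of radius $k\kappa$ around $PG([b])$ lies in the sampling domain. Conditioned on this ball, $\xi=y-PG([b])$ has density proportional to $e^{-\varepsilon\|\xi\|/(4\kappa)}$. It is symmetric, and its second moment is at most the untruncated value $16m(m+1)\kappa^2/\varepsilon^2$. ∎

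**2.** We next identify the function that a phase minimizes. Fix $\eta$, and let $\hat F$ be the average loss of the batch in a call. Define
$$\Phi(w)=\mathbb E\min_{v\in\mathcal W}\Big\{\hat F(v)+\frac{\|v-w\|^2}{2\eta}\Big\},\qquad F^{t}(w)=\min_{v\in\mathcal W}\Big\{F(v)+\frac{\|v-w\|^2}{2t}\Big\}.$$
As an average of Moreau envelopes, $\Phi$ is convex and $(1/\eta)$-smooth, with $\nabla\Phi(w)=\mathbb EG$.

We use the following fact, obtained by adding two strong convexity inequalities.

> $(*)$ If two $(1/\eta)$-strongly convex functions on $\mathcal W$ differ by a $\lambda$-Lipschitz function, then their minimizers are within distance $\eta\lambda$.

Define $G(S)$ like $G$, but with the loss $\frac1b\sum_{j\in S}f(\cdot,x_j)$. For $w\in\mathcal W$ we have $G(\emptyset)=0$. So $(*)$ verifies the hypotheses of Lemma C.1.

**Lemma C.2.** For $w\in\mathcal W$,
$$F^{2\eta}(w)-\eta(2/b+\zeta^2)\le\Phi(w)\le F(w),\qquad\mathbb E\|G-\nabla\Phi(w)\|^2\le8/b+2\zeta^2 .$$

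*Proof.* Taking $v=w$ gives $\Phi(w)\le F(w)$.

Condition on the called silo $i$. By $(*)$, replacing one record moves $\hat v$ by at most $2\eta/b$. Exchanging a record with an independent copy then gives
$$\mathbb E[F_i(\hat v)-\hat F(\hat v)]\le2\eta/b.\tag{7}$$
Similarity gives $F_i(v)\ge F(v)+(F_i-F)(w)-\zeta\|v-w\|$. Using $\zeta t\le t^2/(4\eta)+\eta\zeta^2$, we obtain
$$\mathbb E\Big[\hat F(\hat v)+\frac{\|\hat v-w\|^2}{2\eta}\Big]\ge F^{2\eta}(w)+(F_i-F)(w)-\eta\zeta^2-\frac{2\eta}b .$$
Averaging over $i$ proves the lower bound on $\Phi$.

Let $v^{(i)}$ and $v^\circ$ be the minimizers obtained by replacing $\hat F$ with $F_i$ and with $F$, respectively. By (7), the expected suboptimality of $\hat v$ for the regularized $F_i$ is at most $2\eta/b$. Strong convexity gives $\mathbb E\|\hat v-v^{(i)}\|^2\le4\eta^2/b$. By $(*)$, $\|v^{(i)}-v^\circ\|\le\eta\zeta$. The variance of $G$ is at most $\mathbb E\|\hat v-v^\circ\|^2/\eta^2$, which proves the last claim. ∎

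*Proof of Theorem 3.1.* Choose
$$B=\min\Big\{N,\Big\lceil\frac d{n\bar h}\Big\rceil\Big\},\qquad T=8\Big\lfloor\frac NB\Big\rfloor,$$
$$V=C\Big(\frac1b+\zeta^2+\frac{d^2\ell^2}{\varepsilon^3B^2b^2}\Big),\qquad\eta_1=\frac1{\sqrt{VT}}.$$
Since $n\bar h\ge1$, we have $B\le d$.

**Privacy.** Each record enters at most one call, and the earlier transcript determines which batch a call uses. Given that transcript, the answer is $(\varepsilon,0)$-DP. Changing a record therefore changes one factor of the transcript's density, by at most $e^\varepsilon$.

**Excess risk.** In the idealized run,
$$\sum_lZ_l=\sum_l(P_lG_l+\xi_l),$$
where the $G_l$ are i.i.d. and independent of the projectors. The projectors are mutually orthogonal and sum to $I$. So the estimate is unbiased for $\nabla\Phi(w)$, and its variance is
$$\mathbb E\|G-\nabla\Phi(w)\|^2+\sum_l\mathbb E\|\xi_l\|^2\le V.$$

For a convex $(1/\eta)$-smooth function, projected SGD with step $\eta/2$, starting point $w'$ and averaged output $\bar w$ satisfies
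$$\mathbb E\Phi(\bar w)\le\Phi(u)+\frac{\|w'-u\|^2}{\eta T}+\frac{\eta V}2\qquad\text{for all }u\in\mathcal W$$
(Bubeck, 2015, proof of Theorem 6.3). Let $w_s$ be the output of phase $s$. Apply Lemma C.2 and minimize over $u$ to get
$$\mathbb E\big[F^{2\eta_s}(w_s)\mid w_{s-1}\big]\le F^{\eta_sT/2}(w_{s-1})+2\eta_sV .$$

The function $F^t$ is nonincreasing in $t$, and $\eta_sT/2\ge2\eta_{s-1}$ because $T\ge8$. So these inequalities telescope. At the start, $F^{\eta_1T/2}(w_0)\le F^*+1/(\eta_1T)$. At the end, Lipschitz continuity gives $F(w_\tau)\le F^{2\eta_\tau}(w_\tau)+\eta_\tau$, and $\eta_\tau\le\eta_1/n\le\eta_1V$. Hence
$$\mathbb EF(w_\tau)-F^*\le\frac1{\eta_1T}+5\eta_1V=6\sqrt{\frac VT}=\widetilde O\left(\frac{\varepsilon^{-3/2}}{\sqrt N}\Big(\bar h\sqrt B+\frac d{n\sqrt B}\Big)\right).$$
Our choice of $B$ gives
$$\bar h\sqrt B\le\bar h+\sqrt{\frac{d\bar h}n},\qquad\frac d{n\sqrt B}\le\frac d{n\sqrt N}+\sqrt{\frac{d\bar h}n}.$$
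The theorem follows. ∎

## Appendix D Proof of Theorem 3.2

We first show that clipping in (4) barely changes the density.

**Lemma D.1.** Let $\kappa=\varepsilon/4$ and $\bar a=\sum_ja_j$. Suppose
$$\max_j|\langle a_j,\bar a\rangle|\le\frac\kappa2,\qquad\Big\|\sum_ja_ja_j^\top\Big\|\le\frac{\kappa^2}{8\ell}.$$
Then (4) is within total variation distance $4be^{-\ell}$ of $\mathcal N(\bar a,I)$.

*Proof.* Write $z=\bar a+\xi$, and take expectations over $\xi\sim\mathcal N(0,I)$. The density of (4) relative to $\mathcal N(\bar a,I)$ is $e^R/\mathbb Ee^R$, where
$$R=\sum_j\big(\psi(\langle a_j,z\rangle)-\langle a_j,z\rangle\big),\qquad|R|\le Y:=\sum_j\big(|\langle a_j,\xi\rangle|-\kappa/2\big)_+ .$$
The total variation distance is at most
$$\tfrac12\big(\mathbb E|e^R-1|+|\mathbb Ee^R-1|\big)\le\mathbb E|e^R-1|\le\mathbb E\big[e^{tY}\mathbf 1\{Y>0\}\big],$$
where $t=4\ell/\kappa\ge1$.

If $Y>0$, then $Y=\sum_{j\in J}(\sigma_j\langle a_j,\xi\rangle-\kappa/2)$ for some nonempty set $J$ and signs $\sigma_j$. For each fixed choice, the operator norm hypothesis gives
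$$\Big\|\sum_{j\in J}\sigma_ja_j\Big\|^2\le\frac{|J|\kappa^2}{8\ell}.$$
The corresponding exponential moment is therefore at most
$$\exp\Big(|J|\Big(\frac{t^2\kappa^2}{16\ell}-\frac{t\kappa}2\Big)\Big)=e^{-\ell|J|}.$$
Summing over all choices gives $(1+2e^{-\ell})^b-1\le4be^{-\ell}$. ∎

*Proof of Theorem 3.2.*

**Privacy.** The pair $(g,gg^\top)$ has entrywise $\ell_1$ norm at most $2d$. So the first group of calls uses the Laplace mechanism with parameter $\varepsilon$. In (4), replacing a record changes the exponent by at most $\varepsilon/2$, and hence the normalized density by a factor of at most $e^\varepsilon$. Each record enters at most one call.

**The moment estimates.** Fix a step. In this proof, $\mu_i$ and $H_i$ denote the first two moments of $g$ at silo $i$, and $\mu,H$ denote their averages. Averaging over $U$ preserves the bounds of Definition 1.2.

Condition (5) gives $Q\ge C\ell(n^2+d^4/\varepsilon^2)$. By Hoeffding's inequality for vectors, the sampling error of the first group has Euclidean norm $O(\sqrt{\ell/Q})$. By Bernstein's inequality on each entry, its averaged Laplace noise has Euclidean norm $O(d^2\sqrt{\ell/Q}/(\varepsilon b))$. Both bounds hold except with probability $O(d^2e^{-\ell})$. Projection cannot increase the error. Thus, for all $i$,
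$$\|\mu_i-\hat\mu\|\le\zeta+1/b\le\omega,\qquad H_i\preceq\hat H+\omega I .$$
Also $\|\mu_i-\hat\mu\|\le2$, so $\|\mu_i-\hat\mu\|^2\le2\omega$. At every silo, therefore,
$$\mathbb E(g-\hat\mu)(g-\hat\mu)^\top\preceq H_i+2\omega I\preceq A .$$

**The messages are nearly Gaussian.** Fix a call in the second group and condition on its silo. Put $c_j=(bA)^{-1/2}(g_j-\hat\mu)$. These vectors are i.i.d. Since $A\succeq4\omega I$ and $b\omega\ge1$,
$$\|c_j\|\le1,\qquad\mathbb Ec_jc_j^\top\preceq I/b,\qquad b\,\|c_j\|\,\|\mathbb Ec_1\|\le\tfrac12 .$$

The matrix Chernoff bound (Tropp, 2012) gives
$$\Pr\Big[\Big\|\sum_jc_jc_j^\top\Big\|>\ell\Big]\le d(e/\ell)^\ell\le de^{-\ell}.$$
Given $c_j$, the sum $\sum_{k\ne j}\langle c_j,c_k\rangle$ has mean at most $1/2$ in absolute value, variance at most $1$, and terms bounded by $1$. Bernstein's inequality then gives
$$\max_j\Big|\Big\langle c_j,\sum_kc_k\Big\rangle\Big|\le3\ell$$
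except with probability $2be^{-\ell}$.

With $a_j=sc_j$ and $s=\varepsilon/(12\ell)$, both hypotheses of Lemma D.1 hold. We may therefore pass to the idealized run in which every message in the second group is exactly $\mathcal N(\bar a,I)$.

**Excess risk.** In that run, the decoded message is
$$\frac1b\sum_jg_j+\frac{(bA)^{1/2}\xi}{sb},\qquad\xi\sim\mathcal N(0,I).$$
Its mean over the call is $\mu$, whatever the first group reported. Its variance is at most
$$V=\zeta^2+\frac1b+\frac{1+4d\omega}{s^2b}=\widetilde O\Big(\frac{1+d\nu}{\varepsilon^2n}\Big),$$
where we used $\zeta\le\nu\le n^{-1/2}$ and $\nu\ge1/n$.

The vector $\mu$ is the gradient of $\tilde F(w)=\mathbb EF(w+U)$. This function is convex, lies within $(Nn)^{-1/2}$ of $F$, and is $\beta$-smooth with $\beta=O(\sqrt{dNn})$ (Duchi et al., 2012).

On a domain of diameter $1$, accelerated SGD with unbiased gradients of variance at most $V/Q$ has expected error $O(\beta/T^2+\sqrt{V/(QT)})$ after $T$ steps (Lan, 2012). Here $\beta/T^2=O((Nn)^{-1/2})$ and $QT\ge N/4$. The excess risk is therefore $O((Nn)^{-1/2}+\sqrt{V/N})$, as claimed. ∎
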